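# Networked Information Aggregation with One Sampled Label per Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

In networked binary classification, each agent on a directed acyclic graph (DAG) fits a logistic predictor to some of the features and to its parents' messages. Existing guarantees require the message to be a real-valued logit. We show that one bit is enough: each agent announces a label drawn from its own predicted probability, and its successors use that label as an ordinary feature. Suppose agents see all earlier labels and every $M$ consecutive agents cover the features. Then the squared excess losses of all agents from the $M$-th onward sum to at most $MB^2$, where $B$ bounds the norm of the best full-feature logit. The features may be arbitrarily correlated and the model may be misspecified. The bound is tight up to a constant.

We also determine (i) the optimal excess loss of two-party networks with depth $D$ and in-degree $k$, which is $\Theta(\min\{1,\,B^2/D^2+B/\sqrt k\})$, and (ii) which monotone rules for turning a prediction into a label aggregate information, namely the strictly increasing ones. Thus sampling at any positive temperature aggregates, whereas announcing the most likely label can fail on every network.

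## 1 Introduction

Social learning asks whether people who observe one another's decisions come to pool what they know. The classical answer is negative. Banerjee (1992) and Bikhchandani et al. (1992) showed that agents who see every earlier binary decision can herd, after which decisions reveal nothing further. Learning is restored when private signals are arbitrarily strong (Smith and Sørensen, 2000), or when actions are rich enough to track beliefs (Lee, 1993; Ali, 2018). These results concern Bayesian agents whose signals are independent given the state.

Kearns et al. (2026) recast the question in terms of machine learning. Their agents hold arbitrarily correlated features, run least squares, and pass predictions along a DAG. Long paths then compete with a learner who sees every feature. They note that this absence of lasting herds distinguishes their model from models with binary actions. Bateni et al. (2026a) extended the theory to binary classification with logistic regression. Their outcome is binary, but their messages are exact logits, and their analysis depends on this.

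This leaves open the case with which social learning began. *Can ordinary classifiers aggregate information when all they see of one another is a label?* We show that they can, provided the labels are sampled, and we find the optimal rates.

### 1.1 Our Contributions

We keep the logistic learners of Bateni et al. (2026a), with an intercept, and change the message. An agent that predicts probability $p$ announces $1$ with probability $p$, and $0$ otherwise. Let $\varepsilon_j$ be the amount by which the loss of agent $j$ exceeds that of the best logistic predictor on all features. Let $B$ bound the norm of that predictor's logit (Section 2.2). As in that paper, agents minimize population loss.

**Upper Bounds.** If every agent sees all earlier labels and every $M$ consecutive agents cover the features, then
$$\sum_{j=M}^{\infty}\varepsilon_j^2\le MB^2$$
(Theorem 3.5). So at most $M+MB^2/\varepsilon^2$ agents ever have excess loss above $\varepsilon$. If each of $D$ agents sees only the last $k$ labels, the average excess loss is $O(B\sqrt{M/D+M/k})$. Vote counts or a random sample of earlier labels also suffice on average (Proposition 3.6).

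**Lower Bounds and Hard Instances.** The bound $MB^2$ is optimal up to a constant. When the features are split between two parties, we determine the optimal worst-case excess loss over all networks of depth $D$ and in-degree $k$. It is
$$\Theta\Big(\min\Big\{1,\ \frac{B^2}{D^2}+\frac{B}{\sqrt k}\Big\}\Big)$$
(Theorem 4.5). The depth term is necessary even for logits, so labels cost nothing in depth. Their cost is in-degree, which no amount of depth can replace. With logits, in-degree one already gives vanishing excess loss.

**Response Rules.** Suppose an agent announces $1$ with probability $\psi(p)$, where $\psi$ is nondecreasing. On the complete DAG, information aggregates for every distribution if and only if $\psi$ is strictly increasing (Theorem 5.1).

### 1.2 From Logits to Labels

The path bounds for logit passing start from the fact that an agent can copy its parent. Loss therefore decreases along every edge, and a stretch with little decrease must be nearly optimal. A label cannot be copied back into a prediction, so loss may increase along an edge. Nor is a label a small perturbation of a logit. Its noise is of constant size, its mean is nonlinear in the logit, and the receiver does no decoding.

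Our argument follows the *disagreement* $b_i-b_j$ between the labels of two agents. A sampled label has the same correlation with each of its sender's inputs as the true label has. Hence a disagreement is orthogonal to every earlier disagreement that both agents saw. On the other hand, an agent with large excess loss has a disagreement that correlates with one of the features. A fixed feature cannot correlate with many orthogonal vectors, so few agents have large excess loss.

### 1.3 Related Work

For logit passing on covered paths, Bateni et al. (2026a) proved the rate $O(M/\sqrt D)$. Pal (2026) sharpened their lower bound, and Bateni et al. (2026b) established the rate $\Theta(M^2/D)$ for $D\ge M^2$. For least squares, Bateni et al. (2026c) design networks that aggregate exactly, and Bateni et al. (2026d) shorten prediction columns by linear sketching. All of these protocols send real numbers. Collina et al. (2026) study two parties who exchange predictions or best-response actions, under calibration conditions that a logistic fit need not satisfy.

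Randomized decisions are known to break cascades when signals are conditionally independent. Examples are quantal response (Goeree et al., 2007), agents who occasionally follow their own signal (Peres et al., 2017), and probability matching with DeGroot updating (Arieli et al., 2021). The last is closest to our rule. In those models each agent brings a fresh, informative signal about one state. Here the same correlated features recur, and a feature may be useless until it is combined with another.

We use several earlier ideas. Lemma 3.1 is from Bateni et al. (2026a), following Kearns et al. (2026). Reading residual orthogonality as a statement about simulated labels is the viewpoint of outcome indistinguishability (Dwork et al., 2021). The doubling induction in Theorem 3.8 and the use of nearly collinear features in a hard instance follow Bateni et al. (2026b). Our depth instance is a rescaling of the one in Kearns et al. (2026). Proposition 3.6 uses the potential of Blackwell (1956), and the monotonicity step in Theorem 5.1 resembles the consensus argument of Nielsen et al. (1990).

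## 2 Preliminaries

### 2.1 Binary Classification and Logistic Regression

Let $(x,y)\sim\mathcal D$, where $x\in\mathbb R^d$ has finite second moments and $y\in\{0,1\}$. We assume $0<P(y=1\mid x)<1$ almost surely, only to ensure that minimizers exist. Write $\langle f,h\rangle=\mathbb E[fh]$ and $\|f\|=\langle f,f\rangle^{1/2}$. A logit $z$ predicts the probability $\sigma(z)=1/(1+e^{-z})$ and has loss
$$L(z)=\mathbb E[\log(1+e^z)-yz].$$
Let $z^*$ minimize $L$ over affine functions of $x$, and let $p^*=\sigma(z^*)$.

Write $\mathrm{kl}(p\|q)$ for the Kullback–Leibler divergence between Bernoulli laws. Pinsker's inequality and $\sigma'\le1/4$ give
$$2(\sigma(z)-\sigma(z'))^2\le \mathrm{kl}(\sigma(z)\|\sigma(z'))\le (z-z')^2/8. \tag{1}$$

### 2.2 Distributed Learning Setup

Agents $A_1,A_2,\dots$ form a DAG and are numbered in topological order. The *depth* of an agent is the number of agents on a longest path ending at it. The depth and in-degree of a network are the maxima over its agents.

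The features are partitioned into $K$ *blocks*. Agent $A_j$ holds a set $S_j$ of features, which is a possibly empty union of blocks. This loses no generality, since blocks may be single features. A *two-party network* has $K=2$, and each of its agents holds at most one block.

A set of agents is *covering* if every block is held by one of them. A path satisfies *$M$-coverage* if every $M$ consecutive agents on it are covering (Kearns et al., 2026).

Throughout, $z^*$ has *norm at most $B$*, meaning that
$$z^*=\alpha_0+\sum_{a=1}^K g_a,\qquad \sum_{a=1}^K\|g_a\|\le B,$$
where $\alpha_0$ is a constant and $g_a$ is linear in block $a$. Bateni et al. (2026a) assume coefficients of $\ell_1$ norm at most $B_{p^*}$ and $\|x_l\|\le B_X$. Under their assumptions we may take $B=B_{p^*}B_X$.

### 2.3 Sequential Learning Protocol

Each example comes with coins $U_1,U_2,\dots$, which are uniform on $[0,1]$ and independent of each other and of $(x,y)$. Let $V_j$ be the span of the constant $1$, the features in $S_j$, and the labels $b_i$ of the parents of $A_j$. The agent computes
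$$z_j=\arg\min_{z\in V_j}L(z),\qquad p_j=\sigma(z_j),\qquad b_j=\mathbf 1[U_j\le p_j].$$
Its prediction is $p_j$, and it sends only $b_j$. All expectations include the coins.

Since $z_j$ need not be linear in $x$, it may have smaller loss than $z^*$. We define the *excess loss* as $\varepsilon_j=\max\{0,L(z_j)-L(z^*)\}$.

## 3 Upper Bounds

We begin with the properties of a single logistic fit. Appendix A gives the short proof.

**Lemma 3.1 (Bateni et al., 2026a).** *The minimizer $z_j$ exists and is almost surely unique. Moreover:*

1. *$\langle p_j-y,h\rangle=0$ for all $h\in V_j$.*
2. *$L(z)-L(z_j)=\mathbb E\,\mathrm{kl}(p_j\|\sigma(z))\ge2\|p_j-\sigma(z)\|^2$ for all $z\in V_j$.*
3. *$L(z_j)-L(z)\le\langle y-p_j,z\rangle$ for every square-integrable $z$.*

Sampling preserves the first property exactly.

**Lemma 3.2 (Orthogonality of Disagreements).** *For all $h\in V_j$ we have $\langle b_j,h\rangle=\langle y,h\rangle$. Consequently, for any two agents, $b_i-b_j$ is orthogonal to $V_i\cap V_j$.*

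*Proof.* The coin $U_j$ is independent of $(p_j,h)$, so $\langle b_j,h\rangle=\langle p_j,h\rangle$. This equals $\langle y,h\rangle$ by Lemma 3.1. For $h\in V_i\cap V_j$, subtract the identities for $i$ and $j$. ∎

Disagreements also control the excess loss.

**Lemma 3.3 (Loss Bound via Disagreements).** *For each block $a$, let $A_{i(a)}$ be any agent holding it. Then for every agent $A_j$,*
$$L(z_j)-L(z^*)\le\sum_{a=1}^K\langle b_{i(a)}-b_j,\,g_a\rangle .$$

*Proof.* Since $1\in V_j$, Lemma 3.1 bounds the left side by $\sum_a\langle y-p_j,g_a\rangle$. Since $g_a\in V_{i(a)}$, Lemma 3.2 gives $\langle y,g_a\rangle=\langle b_{i(a)},g_a\rangle$. Finally, $\langle p_j,g_a\rangle=\langle b_j,g_a\rangle$ because $U_j$ is independent of $(p_j,x)$. ∎

**Lemma 3.4 (Square Summability).** *In any DAG, let $C_1,\dots,C_T$ be covering sets of agents. Suppose that for $s<t$, every member of $C_s$ is a parent of every member of $C_t$. Then for any choice of agents $A_{j_t}\in C_t$,*
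$$\sum_{t=1}^T\varepsilon_{j_t}^2\le B^2 .$$

*Proof.* Choose a holder $A_{i(t,a)}\in C_t$ of each block $a$, and set $e_{t,a}=b_{i(t,a)}-b_{j_t}$. For $s<t$, the variable $e_{s,a}$ lies in $V_{i(t,a)}\cap V_{j_t}$. By Lemma 3.2, the variables $e_{1,a},\dots,e_{T,a}$ are therefore pairwise orthogonal. Each has norm at most $1$, so Bessel's inequality gives
$$\sum_t\langle e_{t,a},g_a\rangle^2\le\|g_a\|^2 .$$
By Lemma 3.3 and the triangle inequality in $\mathbb R^T$,
$$\Big(\sum_t\varepsilon_{j_t}^2\Big)^{1/2}\le\sum_a\Big(\sum_t\langle e_{t,a},g_a\rangle^2\Big)^{1/2}\le\sum_a\|g_a\|\le B.\qquad∎$$

Our main theorem follows by splitting a path into such families.

**Theorem 3.5 (Aggregation with Sampled Labels).** *Suppose a DAG contains a path $A_1,\dots,A_D$ with $M$-coverage, and that $A_i$ is a parent of $A_j$ whenever $0<j-i\le k$, where $M\le k\le\infty$. Then*
$$\sum_{j=M}^D\varepsilon_j^2\le MB^2\Big(1+\frac{2D}{k}\Big).$$
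*In particular, on the infinite complete DAG with $M$-coverage, $\sum_{j\ge M}\varepsilon_j^2\le MB^2$. If in addition the feature sets have period $M$, then every agent in the $T$-th period has $\varepsilon_j\le B/\sqrt T$.*

*Proof.* For $j\ge M$, the set $C_j=\{A_{j-M+1},\dots,A_j\}$ is covering. Every member of $C_j$ is a parent of every member of $C_{j'}$ when $M\le j'-j\le k-M+1$.

If $k=\infty$, apply Lemma 3.4 to each of the $M$ residue classes of $j$ modulo $M$, and add the results.

If $k$ is finite, let $r=\lfloor(k+1)/M\rfloor\ge k/(2M)$. Cut $\{M,\dots,D\}$ into at most $\lceil D/(rM)\rceil$ intervals of at most $rM$ integers. Split each interval into residue classes modulo $M$. Two indices in one class differ by at least $M$ and at most $(r-1)M\le k-M+1$. By Lemma 3.4, each class contributes at most $B^2$ to the sum. There are at most $M+D/r\le M(1+2D/k)$ classes.

For the last claim, apply Lemma 3.4 to the first $T$ periods, choosing the same position in each. Since $V_j\subseteq V_{j+M}$, the last of the $T$ terms is the smallest. ∎

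An agent need not track individual predecessors, and the network need not contain large cliques. The next statement is proved in Appendix A.

**Proposition 3.6 (Vote Counts and Random Samples).** *Let agents act in $T$ rounds, with one agent $(t,a)$ for each block $a$ in round $t$. Fix $a$, and let $\bar\varepsilon=\frac1T\sum_t(L(z_{t,a})-L(z^*))$.*

1. *If each agent of round $t$ receives only the $K$ counts $\sum_{s<t}b_{s,c}$, for $c=1,\dots,K$, then $\bar\varepsilon\le B/\sqrt T$.*
2. *If each agent after the first round draws $k$ parents independently and uniformly from earlier rounds, then the expectation of $\bar\varepsilon$ over the graph is at most $B\big(T^{-1/2}+(8K/k)^{1/4}\big)$.*

We next reduce the depth by sampling labels in parallel. The *layered network* has $D$ layers. Each layer has $m$ agents for each block, and they hold only that block. Every agent observes all earlier layers.

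The $m$ holders of block $a$ in layer $t$ have the same inputs, so they share a logit $z_{t,a}$ and a prediction $p_{t,a}$. Let $\bar b_{t,a}$ be the average of their labels. The next lemma shows that a large disagreement forces a large update in the following layer.

**Lemma 3.7 (Disagreement Forces Progress).** *Fix blocks $a\ne c$, and let $e_t=\bar b_{t,c}-\bar b_{t,a}$. The $e_t$ are pairwise orthogonal, and for $t<D$,*
$$\|e_t\|\le\|p_{t+1,c}-p_{t,c}\|+\|p_{t+1,a}-p_{t,a}\|+\frac1{\sqrt{2m}} .$$

*Proof.* Orthogonality follows by averaging Lemma 3.2. Let $\Delta_t=p_{t,c}-p_{t,a}$. Given the data and the coins of earlier layers, $e_t$ has mean $\Delta_t$ and variance at most $1/(2m)$. Hence
$$\|e_t\|^2\le\|\Delta_t\|^2+\frac1{2m}=\langle\Delta_t,e_t\rangle+\frac1{2m}.$$
Every agent in layer $t+1$ has $e_t$ in its span, so $\langle\Delta_{t+1},e_t\rangle=0$ by Lemma 3.1. Thus
$$\|e_t\|^2\le\|\Delta_t-\Delta_{t+1}\|\,\|e_t\|+\frac1{2m}.$$
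This implies $\|e_t\|\le\|\Delta_t-\Delta_{t+1}\|+1/\sqrt{2m}$, and the triangle inequality finishes the proof. ∎

**Theorem 3.8 (Convergence Rate in Depth).** *In the layered network, either some agent in the last layer has loss below $L(z^*)$, or every agent in that layer has excess loss at most*
$$128\Big(\frac{B^2}{D^2}+\frac B{\sqrt{mD}}\Big).$$

*Proof.* For each block the spans grow with $t$, so $L(z_{t,a})$ is nonincreasing in $t$. We may therefore assume that $L(z_{t,a})\ge L(z^*)$ for all $t$ and $a$. Let $\mathcal E_t=\max_a L(z_{t,a})-L(z^*)$.

Fix $r\le D/2$, and let all sums over $t$ range over $r\le t<2r$. Telescoping part 2 of Lemma 3.1 gives $\sum_t\|p_{t+1,a}-p_{t,a}\|^2\le\mathcal E_r/2$ for every $a$. By Lemma 3.7, for every pair of blocks,
$$\Big\|\sum_te_t\Big\|=\Big(\sum_t\|e_t\|^2\Big)^{1/2}\le\sqrt{2\mathcal E_r}+\sqrt{\frac r{2m}} .$$
Averaging Lemma 3.3 gives $L(z_{t,a})-L(z^*)\le\sum_c\langle\bar b_{t,c}-\bar b_{t,a},g_c\rangle$. Sum this over $t$, apply Cauchy–Schwarz, and use monotonicity. With $f(r)=B^2/r^2+B/\sqrt{mr}$, we obtain
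$$\mathcal E_{2r}\le\frac{B\sqrt{2\mathcal E_r}}r+\frac B{\sqrt{2mr}}\le\frac{\mathcal E_r}8+4f(r),$$
where the last step uses the AM–GM inequality.

Every agent can use the constant logit $\alpha_0$. Part 2 of Lemma 3.1 applied to $z^*$, together with (1), gives $\mathcal E_1\le\|z^*-\alpha_0\|^2/8\le B^2/8$. Since $f(r)\le4f(2r)$, induction yields $\mathcal E_r\le32f(r)$ for every power of two $r\le D$. The largest such $r$ satisfies $f(r)\le4f(D)$. ∎

If agents pass the probabilities $p_j$ themselves, the same proof applies with no variance term and gives $128B^2/D^2$.

## 4 Lower Bound Analysis

We now show that these rates are optimal. The lower bounds hold for every agent, even if the network is designed with knowledge of the distribution.

### 4.1 Problem Construction

Fix $B\ge1$ and integers $k,D\ge1$. Both instances below have two blocks and satisfy $P(y=1\mid x)=\sigma(z^*)$.

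**Instance I (in-degree).** Set
$$\beta=10^{-5}\min\{1/\sqrt k,\,1/B\},\qquad\gamma=\sqrt{\beta/B},\qquad\lambda=\sqrt{B\beta}.$$
For independent standard Gaussians $Z$ and $W$, let
$$x_1=\gamma Z+\sqrt{1-\gamma^2}\,W,\qquad x_2=\gamma Z-\sqrt{1-\gamma^2}\,W,\qquad z^*=\tfrac B2(x_1+x_2)=\lambda Z .$$
Each feature is standard Gaussian and forms its own block, so $z^*$ has norm at most $B$. Note that $\gamma\lambda=\beta$ and $\lambda\le1$.

**Instance II (depth).** Let $Z_0\sim\mathcal N(0,1)$ and $Z_1,\dots,Z_D\sim\mathcal N(0,D)$ be independent, and let $Z_{D+1}=0$. Set
$$x_l=Z_{l-1}-Z_l\quad(1\le l\le D+1),\qquad z^*=\lambda\sum_lx_l=\lambda Z_0,\qquad\lambda=\min\Big\{1,\frac B{3D}\Big\}.$$
The blocks are the odd-indexed and the even-indexed features. Their sums have variances $1+D^2$ and $D^2$, so $z^*$ has norm at most $3\lambda D\le B$.

**Notation.** Write $Y=2y-1$, $s_j=2b_j-1$ and $u_j=z_j/2$, so that $2p_j-1=\tanh u_j$. The *gain* of $A_j$ is $\Gamma_j=\log2-L(z_j)$. Lemma 3.1 with $z=0$, together with (1), gives
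$$\tfrac12\|\tanh u_j\|^2\le\Gamma_j=\mathbb E\,\mathrm{kl}(p_j\|\tfrac12)\le\tfrac12\|u_j\|^2. \tag{2}$$
We also use $|u-\tanh u|\le u^2$, and $\operatorname{artanh}t\le1.1\,t$ for $0\le t\le1/2$.

### 4.2 Information Capacity of Labels

On Instance I, an agent acting alone has gain $O(\beta^2)$, while $z^*$ has gain of order $B\beta$. The label of such an agent is close to a fair coin. We show that $k$ such labels never amplify the gain by more than a constant factor, however deep the network is.

**Lemma 4.1 (Few Parents).** *On Instance I, in every two-party network of in-degree at most $k$, every agent has $\|u_j\|\le72\beta$.*

*Proof.* Let $\delta=72\beta$, so that $\sqrt k\,\delta\le1/288$. We induct along the topological order. Consider an agent whose parents all satisfy $\|u_i\|\le\delta$. Write its half-logit as
$$u=\theta\cdot\phi=\theta_0+wx_a+\sum_iv_is_i,$$
where $\phi=(1,x_a,(s_i)_i)$ and $i$ ranges over the parents. The term $x_a$ is omitted if the agent holds no feature. Let $|\cdot|$ denote the Euclidean norm.

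*Step 1: the inputs are weakly correlated with $Y$.* We have $\mathbb EY=0$ and
$$|\mathbb E[Yx_a]|=\gamma\,\mathbb E[Z\tanh(\lambda Z/2)]\le\beta/2.$$
For a parent $i$, Lemma 3.1 gives $\mathbb E[Yu_i]=\mathbb E[u_i\tanh u_i]\in[0,\delta^2]$. Therefore
$$|\mathbb E[Ys_i]|=|\mathbb E[Y\tanh u_i]|\le|\mathbb E[Yu_i]|+\mathbb E[u_i^2]\le2\delta^2 .$$
It follows that $|\mathbb E[Y\phi]|\le\beta/2+2\sqrt k\,\delta^2\le\beta$. Applying Lemma 3.1 to the agent itself,
$$\mathbb E[u\tanh u]=\mathbb E[Yu]\le\beta|\theta| . \tag{3}$$

*Step 2: the coefficients are small.* Let $P$ be the law of $(x,(s_i)_i)$. Let $Q$ be the law obtained by replacing the $s_i$ with independent uniform signs.

Given $x$ and the labels of the preceding parents, the probability that $s_i=1$ is the conditional mean of $p_i$. The chain rule, convexity of $\mathrm{kl}$, and (2) thus give
$$\mathrm{KL}(P\|Q)\le\sum_i\Gamma_i\le k\delta^2/2.$$
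By Pinsker's inequality, $P$ and $Q$ are within total variation distance $\sqrt k\,\delta/2\le1/16$.

Under $Q$ we have $\mathbb Eu^2=|\theta|^2$ and $\mathbb Eu^4\le3|\theta|^4$. The Paley–Zygmund inequality gives $Q(|u|\ge|\theta|/2)\ge3/16$, so $P(|u|\ge|\theta|/2)\ge1/8$. Hence
$$\mathbb E[u\tanh u]\ge\frac{|\theta|}{16}\tanh\frac{|\theta|}2 .$$
With (3), this gives $\tanh(|\theta|/2)\le16\beta$, and so $|\theta|\le36\beta$.

*Step 3: the logit is small.* The variables $s_i-\tanh u_i$ are pairwise orthogonal and have norm at most $1$. Thus
$$\|u\|\le\sqrt{\theta_0^2+w^2}+|v|+\delta\sum_i|v_i|\le\sqrt{\theta_0^2+w^2}+(1+\sqrt k\,\delta)|v|\le2|\theta|\le\delta.\qquad∎$$

To obtain the dependence on $M$, we need a version that allows any number of agents without features and places no limit on in-degree.

**Lemma 4.2 (Few Feature Holders).** *On Instance I, in every two-party network in which at most $k$ agents hold a feature, every agent has $\Gamma_j\le\beta^2$.*

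*Proof.* Let $w_j$ be the coefficient in $u_j$ of the agent's feature, with $w_j=0$ if it has none. We prove by induction that $\Gamma_j\le\beta^2$ and $|w_j|\le\omega:=5\beta$. Note that $\sqrt k\,\omega\le1/5$. By symmetry, assume that $A_j$ holds $x_1$ or nothing. Then $z_j$ is a function of $O=(x_1,b_{<j})$.

*Step 1: the gain.* No function of $O$ has smaller loss than the posterior given $O$. Also $\mathrm{kl}(q\|\frac12)\le(2q-1)^2$. Therefore
$$\Gamma_j\le\|\mathbb E[Y\mid O]\|^2=\|\mathbb E[F\mid O]\|^2,\qquad F=\tanh(\lambda Z/2).$$
The variable $F$ is symmetric and $|F|\le\lambda|Z|/2$, so $\mathbb Ee^{tF}\le e^{t^2\lambda^2/8}$ for all real $t$.

The transportation lemma (Boucheron et al., 2013, Chapter 4) states that if $\mathbb E_Qe^{tF}\le e^{t^2v/2}$ for all $t$, then $(\mathbb E_PF)^2\le2v\,\mathrm{KL}(P\|Q)$ for all $P$. Applied to the law of $Z$ given $O$, it yields
$$\Gamma_j\le\frac{\lambda^2}2I(Z;O)=\frac{\lambda^2}2\Big(I(Z;x_1)+\sum_{i<j}I(Z;b_i\mid x_1,b_{<i})\Big),$$
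where $I$ denotes mutual information. Here $I(Z;x_1)=-\frac12\log(1-\gamma^2)\le\gamma^2$.

The $i$-th term of the sum vanishes unless $A_i$ holds $x_2=2\gamma Z-x_1$. In that case $u_i'=u_i-2\gamma w_iZ$ is a function of $(x_1,b_{<i})$. The term is at most the expected divergence to any conditional law that ignores $Z$, so by (1) it is at most
$$\mathbb E\,\mathrm{kl}(\sigma(2u_i)\|\sigma(2u_i'))\le2\gamma^2\omega^2.$$
Hence $\Gamma_j\le\frac12\lambda^2\gamma^2(1+2k\omega^2)\le\beta^2$.

*Step 2: the coefficient.* Deleting the whole feature term from each $u_i$ shows in the same way that $I(x;b_{<j})\le k\omega^2/2$. So the law of $(x_1,b_{<j})$ is within total variation distance $1/10$ of the product of its marginals.

Suppose $w_j\ne0$. Given $b_{<j}$, the event $|u_j|<|w_j|/2$ confines $x_1$ to an interval of length $1$. Under the product law this event has probability at most $1/\sqrt{2\pi}<2/5$. Under the true law it therefore has probability at most $1/2$. By (2),
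$$\tfrac14\tanh^2(|w_j|/2)\le\Gamma_j\le\beta^2,$$
which gives $|w_j|\le5\beta$. ∎

The last lemma adapts the relevance argument of Kearns et al. (2026).

**Lemma 4.3 (Small Depth).** *On Instance II, in every two-party network, the logit of an agent of depth $t\le D$ is a function of $x_1,\dots,x_t$ and the coins. This also holds if agents pass probabilities or logits.*

*Proof.* By induction, the incoming messages depend only on $Z_0,\dots,Z_{t-1}$ and the coins. Let $l$ be the smallest index above $t$ that the agent holds. If there is none, we are done.

The agent's features with index at least $l$ are centered and depend only on $Z_{l-1},Z_l,\dots$. Its other features have index at most $l-2$. Since $t-1\le l-2$, the first group is independent of $y$ and all the other inputs, taken jointly. By Jensen's inequality, deleting this group from a logit does not increase the loss. The claim follows from uniqueness of the minimizer. ∎

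### 4.3 Connection to Excess Loss

**Theorem 4.4 (Lower Bounds).** *Consider any two-party network.*

1. *On Instance I, if the in-degree is at most $k$, or if at most $k$ agents hold a feature, then every agent has $\varepsilon_j\ge10^{-7}\min\{1,B/\sqrt k\}$.*
2. *On Instance II, if the depth is at most $D$, then every agent has $\varepsilon_j\ge\frac1{256}\min\{1,B^2/D^2\}$. This also holds if agents pass probabilities or logits.*

*Proof.* Let $Z$ be standard Gaussian and $0\le\lambda\le1$. Gaussian integration by parts and $\sigma'(t)\ge\frac14-\frac{t^2}{16}$ give
$$\mathbb E[Z\sigma(\lambda Z)]=\lambda\,\mathbb E\,\sigma'(\lambda Z)\ge3\lambda/16 . \tag{4}$$
In both instances $p^*=P(y=1\mid x)$. So for every function $z$ of $x$ and the coins,
$$L(z)-L(z^*)=\mathbb E\,\mathrm{kl}(p^*\|\sigma(z))\ge2\|p^*-\sigma(z)\|^2 . \tag{5}$$

On Instance I, (4) and (5) give
$$\log2-L(z^*)\ge2\langle p^*-\tfrac12,Z\rangle^2\ge\lambda^2/15=B\beta/15.$$
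By (2) and Lemma 4.1, or by Lemma 4.2, we have $\Gamma_j\le2592\beta^2\le B\beta/30$. Thus $\varepsilon_j\ge B\beta/30$, which proves part 1.

On Instance II, let $R=Z_0+\frac1D\sum_{l=1}^DZ_l$. Then $\|R\|^2=2$, and $\langle R,Z_l\rangle=1$ for $0\le l\le D$. So $R$ is uncorrelated with $x_1,\dots,x_D$, and hence independent of them. By Lemma 4.3, $\langle p_j,R\rangle=0$. Now (5), Cauchy–Schwarz and (4) give
$$\varepsilon_j\ge\langle p^*-p_j,R\rangle^2=\langle p^*,Z_0\rangle^2\ge9\lambda^2/256,$$
which proves part 2. ∎

Part 1 shows that Theorem 3.5 is tight on the complete DAG for every $M\ge2$. Take $D\ge M$ agents. Give $x_1$ and $x_2$ to the first two agents of each period of length $M$, and give nothing to the others. This satisfies $M$-coverage with at most $4D/M$ feature holders. All $D$ agents therefore have excess loss $\Omega(\min\{1,B\sqrt{M/D}\})$. Taking $D=\lceil2MB^2\rceil$ gives $\sum_{j\ge M}\varepsilon_j^2=\Omega(MB^2)$.

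Combining the upper and lower bounds determines the optimal rate over all networks.

**Theorem 4.5 (Optimal Rate in Depth and In-Degree).** *For all $B\ge1$ and all integers $D,k\ge1$,*
$$\inf_{\text{networks}}\ \sup_{\mathcal D}\ \min_j\ \varepsilon_j=\Theta\Big(\min\Big\{1,\ \frac{B^2}{D^2}+\frac B{\sqrt k}\Big\}\Big),$$
*with universal constants. The infimum is over two-party networks of depth at most $D$ and in-degree at most $k$. The supremum is over distributions, in any dimension, for which $z^*$ has norm at most $B$.*

*Proof.* The lower bound is Theorem 4.4. For the upper bound, $\varepsilon_j\le\log2$ always holds, so we may assume $k\ge\max\{2,B^2\}$.

Use the layered network with $D'=\min\{D,\lfloor k/2\rfloor\}$ layers and $m=\lfloor k/(2D')\rfloor$. Its in-degree is at most $k$, and $mD'\ge k/4$. By Theorem 3.8, some agent has excess loss at most $128(B^2/D'^2+2B/\sqrt k)$. If $D'<D$, then $D'\ge k/4$, and so $B^2/D'^2\le16B^2/k^2\le16B/\sqrt k$. ∎

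## 5 General Response Rules

A *response rule* is a nondecreasing function $\psi:(0,1)\to[0,1]$. Under this rule agents fit as before, but announce $b_j=\mathbf 1[U_j\le\psi(p_j)]$. The preceding sections used $\psi(p)=p$. Sampling at temperature $\tau$ is the rule $\psi(\sigma(z))=\sigma(z/\tau)$, and announcing the most likely label is $\psi(p)=\mathbf 1[p\ge1/2]$.

We say that $\psi$ *aggregates* if $\varepsilon_j\to0$ on the infinite complete DAG, for every distribution and every assignment in which each block is held by infinitely many agents.

**Theorem 5.1 (Characterization of Aggregating Rules).** *A response rule aggregates if and only if it is strictly increasing. In that case the predictions $p_j$ also converge in $L^2$ to a common limit. Otherwise, there is a distribution with two bounded features on which the excess loss is bounded away from zero over all agents of all two-party networks.*

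*Proof.* **Sufficiency.** Call a feature set *recurrent* if infinitely many agents have it. There are finitely many feature sets, so all but finitely many agents have a recurrent one.

Among the agents with a recurrent set $S$, the spaces $V_j$ increase, so their losses converge. By part 2 of Lemma 3.1, their predictions are Cauchy in $L^2$. Call the limit $p_S$. Passing to the limit in part 1 of that lemma gives
$$\langle p_S-y,b_i\rangle=0\ \text{ for all }i,\qquad\langle p_S-y,1\rangle=0,\qquad\langle p_S-y,x_l\rangle=0\ \text{ for }l\in S. \tag{6}$$

Choose a subsequence of these agents along which $p_j\to p_S$ almost surely and $\psi(p_j)$ converges weakly in $L^2$, say to $h_S$. The variables $b_j-\psi(p_j)$ are bounded and pairwise orthogonal, so they converge weakly to zero. Thus $h_S$ is also a weak limit of labels. For two recurrent sets $S$ and $S'$, equation (6) now gives
$$\langle p_S-p_{S'},\,h_S-h_{S'}\rangle=0 . \tag{7}$$

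Let $r\in(0,1)$ be rational. For every event $E\subseteq\{p_S<r\}$, the reverse Fatou lemma gives
$$\mathbb E[h_S\mathbf 1_E]=\lim_j\mathbb E[\psi(p_j)\mathbf 1_E]\le\psi(r)P(E).$$
Hence $h_S\le\psi(r)$ almost surely on $\{p_S<r\}$. Likewise, $h_S\ge\psi(r)$ almost surely on $\{p_S>r\}$.

Wherever $p_S<p_{S'}$, there are rationals with $p_S<r<r'<p_{S'}$, and so $h_S\le\psi(r)<\psi(r')\le h_{S'}$. The integrand in (7) is therefore strictly positive almost everywhere on $\{p_S\ne p_{S'}\}$. It follows that $p_S=p_{S'}$ almost surely.

The whole sequence $p_j$ thus converges to one limit $p_\infty$. Every feature belongs to a recurrent set, so (6) gives $\langle y-p_\infty,z^*\rangle=0$. By part 3 of Lemma 3.1, $\varepsilon_j\le|\langle y-p_j,z^*\rangle|\to0$.

**Necessity.** If $\psi$ is not strictly increasing, it is constant on an open interval $J$. Pick $q\in J$ and $0<\eta<\min\{q,1-q\}$. Let $\xi$ be a random bit, and let $y$ be $\xi$ flipped with probability $\eta$. Choose the bias of $\xi$ so that $\mathbb Ey=q$. For an independent uniform sign $W$ and a small $\gamma>0$, set
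$$x_1=W,\qquad x_2=W+\gamma\xi .$$
Since $\xi$ is linear in $x$, we have $L(z^*)=H(\eta)<H(q)$, where $H$ is the binary entropy.

An agent with no parents that holds $x_1$ or nothing predicts $q$. Consider one that holds $x_2$. Its loss is convex in its intercept and weight. As $\gamma\to0$, this loss converges locally uniformly to a strictly convex function minimized at $(\sigma^{-1}(q),0)$. The minimizers therefore converge. Since $x_2$ is bounded, the agent's prediction tends uniformly to $q$, and its loss tends to $H(q)$. Fix $\gamma$ so that this prediction always lies in $J$ and the loss exceeds $(H(q)+H(\eta))/2$.

Now induct along any two-party network. Suppose every earlier label equals $\mathbf 1[U_i\le\psi(q)]$. These labels are independent of $(x,y)$, so by Jensen's inequality and uniqueness, the next agent predicts as if it had no parents. Its prediction lies in $J$, so its label has the same form. Every agent thus has excess loss at least $(H(q)-H(\eta))/2$. ∎

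For the most likely label, take $q$ just above $1/2$ and $\eta$ close to $0$. Every agent in every two-party network then announces $1$ on every example and is wrong nearly half the time, although the full-feature classifier errs with probability $\eta$. On the same distribution, agents on the complete DAG who hold the two features alternately and sample at any positive temperature converge to the optimal loss.

## Impact Statement

This work is theoretical. It shows that releasing only sampled labels can still convey enough to match a model trained on the pooled features, so such a restriction should not be treated as a privacy guarantee.

## A Omitted Proofs

**Proof of Lemma 3.1.** Let $\pi=P(y=1\mid x)$. Every $z\in V_j$ is a function of $x$ and the coins, so
$$L(z)\ge\mathbb E[\min\{\pi,1-\pi\}\,|z|].$$
The right side is a norm on the finite-dimensional space $V_j$. Hence the minimum is attained, and strict convexity makes it unique. Part 1 is the first-order condition.

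Let $\varphi(z)=\log(1+e^z)$. Direct expansion gives $\mathrm{kl}(p_j\|\sigma(z))=\varphi(z)-\varphi(z_j)-p_j(z-z_j)$. Since $\langle p_j-y,z_j\rangle=0$, every square-integrable $z$ satisfies
$$L(z)-L(z_j)=\mathbb E\,\mathrm{kl}(p_j\|\sigma(z))+\langle p_j-y,z\rangle .$$
For $z\in V_j$ the last term vanishes, and (1) gives part 2. Dropping the nonnegative divergence gives part 3. ∎

**Proof of Proposition 3.6.** Lemmas 3.1–3.3 hold unchanged when the counts replace the parents' labels in $V_j$. For $c\ne a$, let $\Sigma_t^c=\sum_{s\le t}(b_{s,c}-b_{s,a})$. Summing Lemma 3.3 over the rounds gives
$$T\bar\varepsilon\le\sum_{c\ne a}\|g_c\|\,\|\Sigma_T^c\| . \tag{8}$$
Fix $c$ and drop it from the notation. The coins of round $t$ are independent of the data and the earlier rounds, so expanding the square gives
$$\|\Sigma_T\|^2\le T+2\sum_{t=2}^T\Big(\langle p_{t,c}-y,\Sigma_{t-1}\rangle-\langle p_{t,a}-y,\Sigma_{t-1}\rangle\Big). \tag{9}$$

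In part 1, $\Sigma_{t-1}$ is a difference of two counts. Every inner product in (9) then vanishes by Lemma 3.1, and (8) gives the claim.

For part 2, write $\mathbf E$ for expectation over the graph, and condition on the edges into rounds before $t$. Let $\chi(i)$ equal $1$ for holders of block $c$, $-1$ for holders of block $a$, and $0$ otherwise. An agent of round $t$ with parents $i_1,\dots,i_k$ has in its span the variable
$$\widehat\Sigma=\frac{K(t-1)}k\sum_{r=1}^k\chi(i_r)\,b_{i_r}.$$
This is an average of $k$ independent random elements of $L^2$, each with mean $\Sigma_{t-1}$ and mean squared norm at most $2K(t-1)^2$. Hence
$$\mathbf E\|\widehat\Sigma-\Sigma_{t-1}\|^2\le2K(t-1)^2/k.$$
The agent's residual $p-y$ is orthogonal to $\widehat\Sigma$ and has norm at most $1$. Therefore $\mathbf E|\langle p-y,\Sigma_{t-1}\rangle|\le(t-1)\sqrt{2K/k}$.

Substituting in (9) gives $\mathbf E\|\Sigma_T\|^2\le T+T^2\sqrt{8K/k}$. The claim follows from (8) and Jensen's inequality. ∎
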